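# A Short Proof that the Even-Cycle LP has Integrality Gap at most 6 in Planar Graphs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An *even-cycle transversal* of a graph $G=(V,E)$ is a set $S\subseteq V$ that meets every cycle of even length. The *even-cycle transversal* problem (ECT) asks for a cheapest such set under given vertex costs $c_v\ge 0$. Our graphs have no loops but may have parallel edges. Writing $x(C)$ for the sum of $x_v$ over the vertices of $C$, the standard relaxation of ECT is

$$\begin{aligned} \min \quad & c^T x && (\mathrm{P_{ECT}}) \\ \text{s.t.} \quad & x(C) \geq 1 \quad \text{for every even cycle } C \\ & x \geq 0. \end{aligned}$$

On general $n$-vertex graphs its integrality gap is $\Omega(\log n)$ [1, 6]. The main theorem of [1] is that on planar graphs with arbitrary non-negative costs, one can efficiently find a transversal whose cost is within a constant factor of the LP value. The constant there is first 12 and is then lowered to 9. That proof compresses the graph twice, uses the blended inequalities of Fiorini, Joret, and Pietropaoli [6], deletes certain vertices in pairs, and locates a short cycle by discharging. Göke, Koenemann, Mnich, and Sun [8] obtained $47/7\approx 6.71$, the best bound we know of. They replace the discharging by an analysis of pockets and of tilings obtained from matching theory.

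We prove the theorem for planar graphs with non-negative costs, **with the constant 6**, and use none of these devices (Theorem 4.2). The idea is to fix a fractional solution $x$ and hit *every* cycle of $x$-weight at least $1/2$, whatever its parity. The remaining cycles are odd and pairwise edge-disjoint, and nothing else about parity is needed. The bound follows from Lemma 2.1, Lemma 4.1, and an induction, and it relies only on elementary facts about plane graphs. Unlike the primal-dual algorithms of [1, 8], ours begins by solving the LP.

The rounding step is modelled on earlier work. Goemans and Williamson [7] obtained a factor of 3 for *uncrossable* cycle families in planar graphs, a class that does not include the even cycles. Charging to faces, witness cycles, and the combination of a tree with Euler's formula all come from their work; see also Moldenhauer's short proof of the factor 3 [12]. Our induction is a local-ratio argument [2] carried out against a fixed fractional solution, as in [3]. To our knowledge, the new step is the choice of the cycle family by means of $x$. We also arrange the count so that witness cycles never have to be uncrossed.

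Section 5 contains two further consequences of Lemma 2.1. These rest on cited theorems and are not used in the main proof. The planar integrality gap is at most $24/5$, and the gap on $K_r$-minor-free graphs is $O(\log r)$, both for arbitrary non-negative costs. A constant gap for proper minor-closed classes was conjectured in [1] and proved there for unit costs.

## 2 Light and heavy cycles

Fix a feasible solution $x$ of $(\mathrm{P_{ECT}})$. A cycle $C$ is *light* if $x(C)<1/2$, and *heavy* otherwise. The *sum* of edge sets is their symmetric difference. An edge set is *null* if it is a sum of light cycles, so sums of null sets are null.

An edge set is *Eulerian* if every vertex has even degree in it. Such a set is an edge-disjoint union of cycles. Hence

$$\text{an Eulerian edge set that contains no heavy cycle is null.}\tag{1}$$

**Lemma 2.1.** *Light cycles are odd and pairwise edge-disjoint. No heavy cycle is null.*

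*Proof.* Light cycles are odd because $x$ is feasible. Suppose that two distinct light cycles $C$ and $D$ share an edge. Take an edge of $D$ that is not in $C$, and extend it along $D$ in both directions until $C$ is reached. Since $C$ and $D$ share at least two vertices, this gives a path $P$ with distinct ends on $C$ that is otherwise disjoint from $C$.

The ends of $P$ split the odd cycle $C$ into two paths of different parity. One of them forms an even cycle with $P$. This even cycle has weight at most $x(C)+x(D)<1$, a contradiction.

It follows that a null set is a union of light cycles. A cycle contains no other cycle, so a null cycle is light. □

A *hitting set* is a set of vertices that meets all heavy cycles. By Lemma 2.1, every hitting set is an even-cycle transversal. A *witness cycle* for a vertex $s$ of a hitting set $S$ is a heavy cycle that meets $S$ only in $s$. Thus $S$ is inclusion-wise minimal if and only if each of its vertices has a witness cycle.

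## 3 Even cycles in planar graphs

### 3.1 Why we hit some odd cycles

The following example, of the kind discussed in [1, 8], shows what is gained. It is not needed for the proof. Take a cycle $B$ of odd length $k\ge5$, and attach a triangle to each of its edges using a new vertex. The $k$ new vertices form a minimal even-cycle transversal, although a single vertex of $B$ would suffice. Minimal transversals can therefore be very wasteful, which is why the earlier algorithms must steer around them.

Now let $x_v=1/k$ on $B$ and $x_v=0$ elsewhere. The triangles are light, but the odd cycle $B$ is heavy. Every minimal hitting set is a single vertex of $B$.

### 3.2 The algorithm

Let $G$ be embedded in the plane. It need not be connected, and the outer face counts as a face. A face is *heavy* if the vertices incident with it have total $x$-weight at least $1/2$. Let $h$ be the number of heavy faces, and let $w_v$ be the number of heavy faces incident with $v$. Summing over the heavy faces gives

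$$w^Tx\ \ge\ h/2.\tag{2}$$

For a set $K$ of faces, let $\partial K$ be the set of edges that have a face of $K$ on exactly one side. This set is Eulerian, and it is the sum of the sets $\partial\{f\}$ for $f\in K$. If $f$ is not heavy, then $\partial\{f\}$ contains no heavy cycle and is null by (1). Hence

$$\text{if $K$ contains no heavy face, then $\partial K$ is null.}\tag{3}$$

The procedure $\mathrm{Round}(G,c)$ is as follows.

1. If $G$ has no heavy cycle, return $\emptyset$.
2. Among the vertices with $w_v>0$, let $u$ minimize $c_v/w_v$. Set $\varepsilon=c_u/w_u$ and $c'=c-\varepsilon w$, so that $c'\ge0$ and $c'_u=0$.
3. Compute $S'=\mathrm{Round}(G-u,c')$.
4. Return $S'$ if it is a hitting set of $G$, and $S'\cup\{u\}$ otherwise.

The recursive call uses the restriction of $x$, which is feasible for $G-u$, and it computes $w$ afresh from the faces of $G-u$. Step 2 is well defined. Indeed, a heavy cycle equals $\partial K$ for the set $K$ of faces inside it, so (3) and Lemma 2.1 show that a heavy face exists.

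## 4 Analysis

The following lemma bounds what one round charges to the solution.

**Lemma 4.1.** *Every minimal hitting set $S$ of a plane graph satisfies $w(S)\le 3h$.*

*Proof.* Choose a witness cycle $C_s$ for each $s\in S$. Label each face by the vector in $\{0,1\}^S$ that records which of these cycles it lies inside. A *region* is the set of all faces with a given label. A region *touches* $s\in S$ if one of its faces is incident with $s$.

**The regions form a forest.** A vertex $s\in S$ lies on $C_s$ and on no other chosen cycle. The labels of the faces at $s$ therefore agree outside coordinate $s$, and they take both values in coordinate $s$. So exactly two regions touch $s$, and their labels differ only in that coordinate.

Let $F$ be the graph whose nodes are the regions that touch some vertex of $S$, and in which each $s\in S$ is an edge joining the two regions that touch it. Different edges flip different coordinates of the label, so $F$ has no cycle. Writing $d_K\geq 1$ for the degree of $K$ in $F$, we get

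$$\sum_{K\in V(F)}(d_K-2)\ =\ 2|E(F)|-2|V(F)|\ \le\ 0.\tag{4}$$

**Every leaf contains a heavy face.** Suppose that $s$ is the only vertex of $S$ touched by $K$. Neither $\partial K$ nor $C_s$ has an edge at a vertex of $S\setminus\{s\}$. Among the faces at $s$, those in $K$ are exactly those on one side of $C_s$. Hence $\partial K$ and $C_s$ have the same edges at $s$.

The sum $\partial K+C_s$ is thus an Eulerian edge set of $G-S$. As $G-S$ has no heavy cycle, this sum is null by (1). By Lemma 2.1, $C_s$ is not null, so $\partial K$ is not null either. By (3), $K$ contains a heavy face.

**Counting.** For a node $K$ of $F$, let $h_K$ be the number of heavy faces in $K$. Let $e_K$ be the number of incident pairs $(s,f)$, where $s\in S$ and $f$ is a heavy face in $K$. We claim that

$$e_K\ \le\ 3h_K+2(d_K-2).\tag{5}$$

If $h_K=0$, then $e_K=0$, and $d_K\ge2$ because $K$ is not a leaf. So (5) holds.

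If $h_K\ge1$, view the pairs as the edges of a simple bipartite graph on $h_K+d_K\ge2$ nodes. This graph is planar: place a node in each face and draw its edges within that face. By Euler's formula, a simple bipartite planar graph on $m\ge2$ nodes has at most $2m-3$ edges. Hence $e_K\le 2h_K+2d_K-3$, which gives (5) because $h_K\ge1$.

Summing (5) over the nodes of $F$ and using (4) yields $w(S)=\sum_K e_K\le 3\sum_K h_K\le 3h$. □

We can now prove the main theorem.

**Theorem 4.2.** *Let $G$ be a planar graph with vertex costs $c\ge0$, and let $x$ be feasible for $(\mathrm{P_{ECT}})$. Then $\mathrm{Round}(G,c)$ returns an even-cycle transversal of cost at most $6\,c^Tx$. In particular, $(\mathrm{P_{ECT}})$ has integrality gap at most $6$ on planar graphs, and for rational costs a transversal of cost at most $6$ times the LP value can be found in polynomial time.*

*Proof.* We show by induction on $|V|$ that the output $S$ is a minimal hitting set with $c(S)\le 6\,c^Tx$. This is clear if the procedure stops in Step 1.

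Otherwise, $S'$ is a minimal hitting set of $G-u$, so $S$ is a hitting set of $G$. Each vertex of $S'$ has a witness cycle in $G-u$, which remains a witness cycle for $S$. The vertex $u$ is added only if some heavy cycle avoids $S'$, and such a cycle is a witness cycle for $u$. Hence $S$ is minimal.

Since $c'_u=0$, induction gives $c'(S)=c'(S')\le 6\,c'^Tx$. Lemma 4.1 and (2) give $w(S)\le 3h\le 6\,w^Tx$. Therefore

$$c(S)\ =\ c'(S)+\varepsilon\, w(S)\ \le\ 6\,(c'+\varepsilon w)^Tx\ =\ 6\,c^Tx .$$

It remains to check the running time. There are at most $|V|$ rounds, and each multiplies the common denominator of the costs by at most $w_u$. The tests in Steps 1 and 4 are easy: by Lemma 2.1, a graph has no heavy cycle if and only if each of its blocks is a vertex, an edge, or a light cycle.

An optimal $x$ is found by the ellipsoid method [9]. To separate a point $x\ge0$, give each edge $ab$ the length $(x_a+x_b)/2$. For each edge $ab$, compute a shortest odd $a,b$-path in $G-ab$, which takes polynomial time for non-negative lengths [10]. Closing these paths and taking the shortest result gives an even cycle of minimum $x$-weight. □

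## 5 Two further consequences

### 5.1 A smaller constant in planar graphs

A family of cycles is *uncrossable* [7] if the following holds. Let $C$ and $D$ be members, and let $P$ be a subpath of $D$ that shares only its ends with $C$. Put $Q=D\setminus P$. Then the two paths of $C$ between these ends can be named $A$ and $B$ so that $P\cup A$ is a member and $Q\cup B$ contains a member. Berman and Yaroslavtsev [4] proved that for an uncrossable family in a planar graph with non-negative vertex costs, the covering LP has integrality gap at most $12/5$.

**Corollary 5.1.** *On planar graphs with non-negative costs, $(\mathrm{P_{ECT}})$ has integrality gap at most $24/5$.*

*Proof.* The vector $2x$ is feasible for the covering LP of the heavy cycles, so it suffices to show that these are uncrossable. Write $X\sim Y$ if $X+Y$ is null; this is an equivalence relation. For heavy $C$ and $D$, Lemma 2.1 gives $A\not\sim B$ and $P\not\sim Q$.

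If $P\sim A$ or $Q\sim B$, then $P\not\sim B$ and $Q\not\sim A$. So, after swapping the names $A$ and $B$ if necessary, we have $P\not\sim A$ and $Q\not\sim B$. By (1), the cycle $P+A$ is heavy and the Eulerian set $Q+B$ contains a heavy cycle. □

### 5.2 Minor-closed classes

Lemma 2.1 does not use planarity, and it combines well with rounding by low-diameter decompositions, a technique that goes back to Klein, Plotkin, and Rao [11] for minor-free graphs. We use the following theorem of Conroy and Filtser [5, Theorem 2].

**Theorem 5.2.** *There are constants $\kappa,\delta>0$ such that the following holds. For every $K_r$-minor-free graph with positive edge lengths and every $\Delta>0$, there is a random partition of the vertices such that*

- *any two vertices in the same part are at distance at most $\Delta$ in the graph, and*
- *for $0\le\gamma\le\delta$, each ball of radius $\gamma\Delta$ lies in a single part with probability at least $e^{-\gamma\kappa\log r}$.*

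With $\beta=\max\{\kappa\log r,\,1/\delta\}$, a ball of any radius $\rho$ is thus split with probability at most $\beta\rho/\Delta$.

**Theorem 5.3.** *For $r\ge4$, $(\mathrm{P_{ECT}})$ has integrality gap $O(\log r)$ on $K_r$-minor-free graphs with non-negative costs.*

*Proof.* We may assume that $G$ is connected and, by a limiting argument, that $x>0$. Obtain $G'$ by subdividing each edge $ab$ into an edge of length $x_a/2$ at $a$ and an edge of length $x_b/2$ at $b$. Then $G'$ is $K_r$-minor-free. Its cycles correspond to those of $G$, with length equal to $x$-weight. Each edge of $G'$ is a shortest path between its ends, because all edges at a vertex of $G$ have the same length.

Apply Theorem 5.2 to $G'$ with $\Delta=1/7$. Let $S$ consist of the vertices of $G$ that have a $G'$-neighbour in another part. If $v\in S$, the ball of radius $x_v/2$ around $v$ is split. So the expected cost of $S$ is at most $\frac72\beta\,c^Tx$.

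Let $C$ be a cycle of $G-S$. Its subdivision $C'$ lies in a single part. Take a shortest-path tree of $G'$ rooted at a vertex of $C$. Every edge of $C'$ has length at most $\Delta$ and has both ends within distance $\Delta$ of the root. The fundamental cycles of the non-tree edges of $C'$ therefore have length at most $3\Delta<1/2$, and $C'$ is their sum. Hence $C$ is null, and by Lemma 2.1 it is light and odd. So $S$ is an even-cycle transversal. □

Every $n$-vertex graph is $K_{n+1}$-minor-free, so the $\Omega(\log n)$ lower bound quoted in the introduction shows that the order of this bound is best possible.
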